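# Rigidity of Weakly Convex Functions for Nearly Quadratic and Typical Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ivanov associated with a kernel $\gamma$ a class $\mathcal{WC}(\gamma)$ of weakly convex functions, suited to regularization by infimal convolution. We ask whether there are enough such functions for approximation. In every separable uniformly convex Banach space of dimension at least two, we prove that a Baire typical kernel is *rigid*: each weakly convex function is convex, concave, or the sum of a linear function and a function of one linear functional. In a separable Hilbert space there are rigid kernels that have a Lipschitz derivative and are arbitrarily close to the quadratic kernel on bounded sets. The derivative of their conjugate can be given any modulus of continuity $\omega(r)\ge r$ with $\omega(r)/r\to\infty$ as $r\to+0$. This is sharp, since a Lipschitz modulus makes the weakly convex functions approximate all bounded uniformly continuous ones. For a rigid kernel on $\mathbb R^n$, $n\ge2$, the associated Hamilton–Jacobi equation has no $C^1$ solution on a strip with nonzero compactly supported initial data.

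*Keywords:* Weak convexity, infimal convolution, Lasry–Lions regularization, Baire category, Hamilton–Jacobi equation

*2020 Mathematics Subject Classification:* 52A41, 49J52, 41A65, 35F21

## 1. Weakly convex functions

Throughout, $E$ is a separable uniformly convex real Banach space with $\dim E\ge2$.

By a *kernel* we mean a convex function $\gamma:E\to\mathbb R$ that is coercive ($\gamma(x)/\|x\|\to+\infty$ as $\|x\|\to\infty$), bounded on bounded sets, and uniformly convex on bounded convex sets. This is assumption (A1) of [6]. For $t>0$ put
$$\gamma_t(x)=t\gamma(x/t),\qquad f_-(x)=-f(-x),$$
$$(f\boxplus\gamma)(x)=\inf_{y}\big(f(y)+\gamma(x-y)\big),\qquad (f\boxminus\gamma)(x)=\sup_{y}\big(f(x+y)-\gamma(y)\big).$$
Then $\gamma_s\boxplus\gamma_t=\gamma_{s+t}$, and the Fenchel conjugates satisfy $(\gamma_t)^*=t\gamma^*$.

The following classes were introduced by Ivanov [5], [6]. A proper function $f:E\to\mathbb R\cup\{+\infty\}$ belongs to $\mathcal{CWC}(\gamma)$ if it is a supremum of functions $x\mapsto c-\gamma(u-x)$. It belongs to the class $\mathcal{WC}(\gamma)$ of *weakly convex* functions if it is lower semicontinuous, $f\boxplus\gamma$ is finite somewhere, and for all $x\in\operatorname{dom}f$, $u\in E$, $t>0$
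$$(f\boxplus\gamma_t)(x+tu)=f(x)+t\gamma(u)\ \Longrightarrow\ (f\boxplus\gamma)(x+u)=f(x)+\gamma(u).\tag{1}$$
Note that $f\in\mathcal{WC}(\gamma_t)$ if and only if $f(t\,\cdot)/t\in\mathcal{WC}(\gamma)$.

**Proposition 1.1** ([5, Theorem 3.6], [6, Theorems 4.2, 4.3, Lemmas 1.1, 5.2, 5.6]). *Let $\gamma$ be a kernel.*

(i) *If $f,f_-\in\mathcal{CWC}(\gamma)$, then $f\in\mathcal{WC}(\gamma)$.*

(ii) *If $f\in\mathcal{WC}(\gamma)$ and $0<s<1$, then $f\boxplus\gamma_s$ is finite and continuous. The infimum defining it is attained at a unique point, which depends continuously on $x$.*

(iii) *If $f\in\mathcal{WC}(\gamma)$, then $f=(f\boxplus\gamma_s)\boxminus\gamma_s$ for $0<s<1$, and $f\boxplus\gamma_s\to f$ pointwise as $s\to+0$.*

**Proposition 1.2** ([14, Section 3.6]). *A continuous convex function $\gamma$ is a kernel if and only if $\gamma^*$ is finite, coercive, bounded on bounded sets, and has a Fréchet derivative that is uniformly continuous on bounded sets.*

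Let $\mathcal K(E)$ be the set of kernels, with the topology of uniform convergence on bounded sets. The convex functions bounded on bounded sets form a completely metrizable space, in which coercivity and uniform convexity on balls are $G_\delta$ conditions. So $\mathcal K(E)$ is a Baire space. It contains $\beta=\frac12\|\cdot\|^2$.

## 2. Approximation

By [6, Theorem 4.4], $\mathcal{WC}(\gamma)$ is exactly the part of $\mathcal{CWC}(\gamma)$ that remains convolutionally weakly convex, with arbitrarily small loss in the parameter, under the regularization $f\mapsto f\boxplus\gamma_s$ for small $s$. The larger class is rich. For every kernel, a Lipschitz function $f$ is the uniform limit of $f\boxminus\gamma_t\in\mathcal{CWC}(\gamma_t)$ as $t\to+0$. This suggests a question.

*Can every Lipschitz function be approximated by functions from $\bigcup_{t>0}\mathcal{WC}(\gamma_t)$?*

For $\gamma=\beta$ in a Hilbert space the answer is positive. Lasry and Lions [9] proved that every bounded uniformly continuous function is a uniform limit of functions with Lipschitz derivative, and such functions are weakly convex. Variants with other kernels and in other spaces are due to Attouch and Azé [1], Strömberg [13] and Cepedello Boiso [2].

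On the negative side, [6, Example 4.5] exhibits a function in $\mathcal{CWC}(\gamma)$ that lies in no $\mathcal{WC}(\gamma_t)$. Laude, Themelis and Patrinos [10] give related examples for their anisotropic classes. These examples concern individual functions and do not exclude approximation. We know of no earlier example of a kernel for which the answer is negative.

**Definition 2.1.** A function is *cylindrical* if it has the form $\langle p,x\rangle+\psi(\langle q,x\rangle)$ with $p,q\in E^*$ and $\psi:\mathbb R\to\mathbb R\cup\{+\infty\}$. It is *elementary* if it is convex, concave or cylindrical. A kernel $\gamma$ is *rigid* if all functions in $\bigcup_{t>0}\mathcal{WC}(\gamma_t)$ are elementary.

Since $\dim E\ge2$, every point lies on a line along which a given elementary function is convex or concave.

## 3. Main results

Fix any nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ such that
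$$\omega(r)\ge r,\qquad \omega(r)\to0\quad\text{and}\quad\omega(r)/r\to+\infty\quad\text{as }r\to+0.\tag{2}$$
An example is $\omega(r)=r\log(e+1/r)$. The first theorem says that one nearly $C^{1,1}$ perturbation of the conjugate makes every kernel rigid.

**Theorem 3.1.** *There is a convex function $P:E^*\to[0,\infty)$ with*
$$\|P'(p)-P'(q)\|\le\omega(\|p-q\|),\qquad p,q\in E^*,$$
*such that for every kernel $\gamma$ and every $\varepsilon>0$ the function $\gamma^\varepsilon=(\gamma^*+\varepsilon P)^*$ is a rigid kernel. Moreover, $\gamma^\varepsilon\to\gamma$ in $\mathcal K(E)$ as $\varepsilon\to+0$.*

**Theorem 3.2.** *The rigid kernels contain a dense $G_\delta$ subset of $\mathcal K(E)$.*

In a Hilbert space, $(\gamma^*)'$ is Lipschitz exactly when $\gamma$ is strongly convex. The next theorem shows that no weaker modulus guarantees approximation.

**Theorem 3.3.** *Let $E$ be a separable Hilbert space.*

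(i) *For every $\varepsilon>0$, every neighbourhood of $\beta$ contains a differentiable rigid kernel $\gamma$ such that, for all $u,v\in E$,*
$$r\le\|u-v\|\le r+\varepsilon\omega(r),\qquad\text{where } r=\|\gamma'(u)-\gamma'(v)\|.$$

(ii) *If a kernel $\gamma$ is strongly convex, then every bounded uniformly continuous function is a uniform limit of functions from $\bigcup_{t>0}\mathcal{WC}(\gamma_t)$.*

(iii) *If $E=\mathbb R^n$, then no kernel of class $C^2$ is rigid.*

By (ii) and (iii), the kernels in (i) cannot be made strongly convex or, in $\mathbb R^n$, of class $C^2$. We do not claim that every kernel which is not strongly convex is rigid.

**Corollary 3.4.** *If $\gamma$ is rigid, $t>0$ and $f\in\mathcal{WC}(\gamma_t)$, then*
$$\sup_{\|x\|\le2}\big|f(x)-\max\{0,1-\|x\|\}\big|\ge\tfrac14 .$$

**Corollary 3.5.** *Let $\gamma$ be a rigid kernel on $\mathbb R^n$, $n\ge2$, and let $H=\gamma^*$. If $w\in C^1(\mathbb R^n\times(0,t_0))$ solves $\partial_tw+H(\nabla_xw)=0$, then every $w(\cdot,t)$ is elementary. In particular, $w(\cdot,t)$ cannot converge locally uniformly, as $t\to+0$, to a nonzero function with compact support.*

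No growth condition on $w$ is needed. By Theorem 3.3(i), $H$ may be strongly convex with a log-Lipschitz gradient.

**Example 3.6.** All three elementary types occur for every kernel. The functions $\gamma$ and $\gamma_-$ belong to $\mathcal{WC}(\gamma)$. For $q\in E^*\setminus\{0\}$ put $\bar\gamma(r)=\min\{\gamma(u)\mid\langle q,u\rangle=r\}$, which is strictly convex. Then
$$x\mapsto\int_0^{\langle q,x\rangle}\bar\gamma'_+(\sin s)\,ds$$
belongs to $\mathcal{WC}(\gamma)$ and is neither convex nor concave.

## 4. Proofs

We first construct a planar kernel that forbids saddles (Lemmas 4.6–4.8). We then insert it into $E$ along a dense family of planes.

Let $g:E\to\mathbb R$ and $u:E\to E$. We call $(g,u)$ a *$\gamma$-pair*, with *field* $u$, if
$$\gamma(u(x))-\gamma(u(x)-h)\le g(x+h)-g(x)\le\gamma(u(x)+h)-\gamma(u(x)),\qquad x,h\in E.\tag{3}$$
This is a two-sided form of the anisotropic smoothness of [10]. Let $\mathcal S(\gamma)$ be the set of functions $g$ that occur in such pairs.

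Condition (3) is preserved under translations and under adding the same affine function to $g$ and $\gamma$. For $c,\lambda>0$ it is also preserved on passing to $cg(\lambda\,\cdot)$, $c\gamma(\lambda\,\cdot)$, $u(\lambda\,\cdot)/\lambda$.

**Lemma 4.1.** *Let $\gamma$ be a kernel.*

(i) $\mathcal S(\gamma)\subset\mathcal{WC}(\gamma)$.

(ii) *The vector $u(x)$ in (3) is unique. If $\gamma$ is Gâteaux differentiable, then so is $g$, and $g'=\gamma'\circ u$. If $\gamma'$ is Lipschitz, then so is $g'$.*

(iii) *If $f\in\mathcal{WC}(\gamma)$ and $0<s\le\frac12$, then $f\boxplus\gamma_s\in\mathcal S(\gamma_s)$, and its field is continuous.*

*Proof.* (i) The left inequality in (3) gives $g\in\mathcal{CWC}(\gamma)$. Since $(g_-,u(-\,\cdot))$ is also a pair, Proposition 1.1(i) applies.

(ii) If $u$ and $v$ both satisfy (3) at $x$, the choice $h=(u-v)/2$ gives $\gamma(u)+\gamma(v)\le2\gamma(\frac{u+v}2)$, so $u=v$. Differentiability is immediate from (3). If $\gamma'$ is Lipschitz, then $|g(x+h)-g(x)-\langle g'(x),h\rangle|\le C\|h\|^2$, so $g'$ is Lipschitz.

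(iii) Put $g=f\boxplus\gamma_s$. By Proposition 1.1(ii), $g(x)=f(x_0)+s\gamma(v)$, where $x=x_0+sv$ and $v$ depends continuously on $x$. Clearly $g(x+h)-g(x)\le\gamma_s(sv+h)-\gamma_s(sv)$. By (1),
$$g(x)+(1-s)\gamma(v)=(f\boxplus\gamma)(x_0+v)\le g(x+h)+\gamma_{1-s}((1-s)v-h).$$
The quantity $t(\gamma(v-h/t)-\gamma(v))$ is nonincreasing in $t$, and $1-s\ge s$. Hence $g(x+h)-g(x)\ge\gamma_s(sv)-\gamma_s(sv-h)$. $\square$

**Lemma 4.2.** *Let $\gamma^k\to\gamma$ in $\mathcal K(E)$. Let $(g_k,u_k)$ be $\gamma^k$-pairs with $g_k(0)=0$ and $\sup_k\|u_k(0)\|<\infty$. Then, on each bounded set, the $u_k$ are uniformly bounded and the $g_k$ are equi-Lipschitz. If $E=\mathbb R^2$, a subsequence converges locally uniformly to a $\gamma$-pair with continuous field.*

*Proof.* Fix $r>0$. By (3) at $x=0$, there is $M$ with $|g_k|\le M$ on the ball of radius $r+1$. Choose $\varrho$ such that $\gamma^k(\varrho e)-\gamma^k(0)>2M\varrho$ for all unit vectors $e$ and all $k$. This is possible by coercivity and convergence.

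Suppose that $\|x\|\le r$ and that $v=u_k(x)$ satisfies $\|v\|\ge\varrho+1$. Convexity gives $\gamma^k(v)-\gamma^k(v-v/\|v\|)>2M$, contrary to (3). So the $u_k$ are uniformly bounded, and (3) gives the Lipschitz bound.

In the plane, pass to a subsequence with $g_k\to g$ locally uniformly. If $x_k\to x$, every cluster point of $u_k(x_k)$ satisfies (3) for $g$ at $x$. By uniqueness, $u_k(x_k)$ converges to a limit $u(x)$ independent of $(x_k)$. This implies that $u$ is continuous and that $u_k\to u$ locally uniformly. $\square$

**Lemma 4.3.** *Let $\gamma\in\mathcal K(E)$ and $\zeta\in\mathcal K(\mathbb R^2)$. Let $T:\mathbb R^2\to E$ be linear, and suppose that $H_1=\gamma^*-\zeta^*\circ T^*$ is convex. Then for each $u\in E$ there is $v\in\mathbb R^2$, bounded when $u$ is bounded, such that*
$$\gamma(u+Th)-\gamma(u)\le\zeta(v+h)-\zeta(v),\qquad h\in\mathbb R^2.\tag{4}$$
*In particular, $g\in\mathcal S(\gamma)$ implies $g\circ T\in\mathcal S(\zeta)$.*

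*Proof.* Take $p\in\partial\gamma(u)$ and $v=\nabla\zeta^*(T^*p)$. Then $u-Tv=H_1'(p)$. Put $c=H_1^*(u-Tv)$. The Fenchel equalities at $p$ and $T^*p$ give $\gamma(u)=c+\zeta(v)$. Also,
$$\gamma(u+Th)=\sup_q\Big(\langle q,u-Tv\rangle-H_1(q)+\langle T^*q,v+h\rangle-\zeta^*(T^*q)\Big)\le c+\zeta(v+h).$$
For the last assertion use (4) with $h$ and $-h$. $\square$

**Lemma 4.4.** *Let $g:E\to\mathbb R$ be Gâteaux differentiable, and let $\Phi(x,y)=\langle g'(x)-g'(y),x-y\rangle$ be continuous. Then $g$ is elementary if and only if*
$$\Phi(x,y)=0\ \Longrightarrow\ g'(x)=g'(y).\tag{5}$$

*Proof.* If $g$ is convex and $\Phi(x,y)=0$, the tangent hyperplane at $x$ also supports the graph at $y$, so $g'(x)=g'(y)$. The concave case is symmetric, and the cylindrical case is a direct computation.

Conversely, assume (5), and suppose that $g$ is not cylindrical. Fix $x$ and put $Y=\{y\mid g'(y)\ne g'(x)\}$. For $y\in Y$, the hyperplane $y+\ker(g'(y)-g'(x))$ lies in $Y$. Indeed, a point $z$ on it with $g'(z)=g'(x)$ would satisfy $\Phi(y,z)=0$, contrary to (5).

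If $Y$ were empty, or all these hyperplanes were parallel, $g$ would be cylindrical. So two of them are not parallel. These two meet, and every other one meets at least one of them. Thus $Y$ is nonempty and connected.

The function $\Phi(x,\cdot)$ vanishes exactly outside $Y$, so it takes nonzero values of exactly one sign. The two sets of points $x$ corresponding to the two signs are open and partition $E$. Hence one of them is empty, and $g'$ or $-g'$ is monotone. $\square$

The next lemma is not new in substance. For smooth functions it goes back to Hartman and Nirenberg [4] and Sacksteder [12]; for low regularity see Pakzad [11, Theorem 3]. The perturbation in the proof is Kirchheim's [8], and the continuation argument is in the spirit of [7].

**Lemma 4.5.** *If $g:\mathbb R^2\to\mathbb R$ has an $L$-Lipschitz gradient and $\det D^2g\ge0$ a.e., then $g$ is elementary.*

*Proof.* Put $F_\lambda(x)=\nabla g(x)+\lambda x^\perp$, where $x^\perp=(-x_2,x_1)$. For $\lambda\ne0$ we have $\det DF_\lambda=\det D^2g+\lambda^2\ge\lambda^2$ a.e. Hence $\|(DF_\lambda)^{-1}\|\le C_\lambda:=(L+|\lambda|)/\lambda^2$ a.e.

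If $F_\lambda$ is a bi-Lipschitz bijection of the plane, its inverse is therefore $C_\lambda$-Lipschitz. By the contraction principle, $F_{\lambda'}$ is then a bi-Lipschitz bijection whenever $|\lambda'-\lambda|<1/C_\lambda$. The property holds for $|\lambda|>L$, so it holds for all $\lambda\neq0$.

If $\Phi(x,y)=0$ and $x\ne y$, then $F_\lambda(x)=F_\lambda(y)$ for some real $\lambda$. Necessarily $\lambda=0$, which proves (5). $\square$

On $\mathbb R^2$ put $\ell_1(v)=v_1$, $\ell_2(v)=v_2$ and $\ell_3(v)=v_1+v_2$. We identify these functionals with vectors. Let $\chi$ be the $2$-periodic function equal to $1$ on $[0,1)$ and to $2$ on $[1,2)$. Define
$$\Gamma(v)=\sum_{i=1}^3\rho(\ell_i(v)),\qquad\text{where }\rho''=\chi,\quad\rho(0)=\rho'(0)=0.$$
The map $\nabla\Gamma$ is bi-Lipschitz. By Lemma 4.1(ii), every $\Gamma$-pair has a Lipschitz field.

**Lemma 4.6.** *There is no $\Gamma$-pair $(g,u)$ such that $\operatorname{tr}Du=a$ and $\det Du=b$ a.e., with constants $a\in\mathbb R$ and $b<0$.*

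*Proof.* Suppose that $(g,u)$ is such a pair. The lines $\ell_i\in\mathbb Z$ cut the plane into open triangles, which we call cells. On each cell $\Gamma$ has a constant positive definite Hessian. The preimage under $u$ of each line is null, because $Du$ is singular a.e. on it.

Let $U$ be a component of the preimage of a cell $\Delta$ with Hessian $Q$. On $U$ we have $D^2g=Q\,Du$. So the Hessian of $\tilde g=g\circ Q^{-1/2}$ has trace $a$ and determinant $b$ on $Q^{1/2}U$. By Weyl's lemma $\tilde g$ is smooth there. The function $\tilde g_{11}-\tilde g_{22}-2i\tilde g_{12}$ is holomorphic with squared modulus $a^2-4b$, hence constant.

Thus $u$ is affine on $U$, with an invertible linear part $L$. Since $u(\partial U)$ misses $\Delta$, we get $u(U)=\Delta$. So $U$ is a triangle of area $1/(2|b|)$. Such triangles have uniformly bounded diameters, because $\|L^{-1}\|\le\operatorname{Lip}(u)/|b|$. They therefore form a locally finite family, and their closures cover the plane.

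Fix $U$ and one of its sides. Its image is parallel to $\ker\ell$ for some $\ell=\ell_i$. Another triangle $U'$, with corresponding matrices $L'$ and $Q'$, borders $U$ along a nondegenerate segment of this side. The two affine maps agree on that segment, and both reverse orientation. Hence $u(U')$ is the cell adjacent to $\Delta$, and $Q'-Q=\pm\ell\ell^\top$.

The matrices $L^{-1}$ and $L'^{-1}$ agree on $\ker\ell$, so $L'^{-1}=L^{-1}+z\ell^\top$ for some $z$. Equality of their traces and determinants gives
$$\ell(z)=0,\qquad\ell(Lz)=0.$$
If $z\ne0$, this says that $L$ preserves $\ker\ell$. If $z=0$, then $QL$ and $Q'L$ are symmetric. So $\ell\ell^\top L$ is symmetric, and again $L$ preserves $\ker\ell$.

The three sides of $U$ thus give three distinct invariant lines of $L$. Hence $L$ is scalar, contrary to $b<0$. $\square$

Below, $B_R$ is the open disc of radius $R$ centred at $0$, and $\deg$ is the Brouwer degree.

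**Lemma 4.7.** *There are a positive definite matrix $A$ and a constant $C$ with the following property. For each $R>0$ there is a smooth kernel $\eta$ on $\mathbb R^2$, with bi-Lipschitz gradient, such that*
$$\eta(0)=0,\qquad\nabla\eta(0)=0,\qquad|\nabla\eta(v)-Av|\le C\quad\text{for all }v,$$
*and no $\eta$-pair $(g,u)$ satisfies*
$$|u-u(0)|\ge1\ \text{ on }\partial B_R,\qquad\deg(u,B_R,u(0))=-1.\tag{6}$$

*Proof. Step 1: a singular kernel.* Put $\delta_k=2^{-k^2}$ and $d_k=2^{-k}\delta_k$. Writing $[r]$ for the unit mass at $r$, define
$$\mu=\sum_{k\ge1}\delta_kd_k\sum_{j\in\mathbb Z}\chi(j2^{-k})\,[jd_k].$$
The $k$-th term has period $2\delta_k$. The measure $\mu$ is locally finite, $1$-periodic and has full support. Let $\theta''=\mu$, and define the kernel $\Theta=\sum_i\theta\circ\ell_i$. Its Hessian vanishes a.e., as does the curvature of a typical convex surface [15].

Mollifying $\theta$ gives smooth kernels $\Theta^m\to\Theta$ whose Hessians are $\mathbb Z^2$-periodic and positive definite. The maps $\nabla\Theta^m(v)-Av$ are bounded uniformly in $m$, where $A=\mu([0,1))\sum_i\ell_i\ell_i^\top$. It suffices to show that, for some $m$, no $\Theta^m$-pair satisfies (6). We then obtain $\eta$ by subtracting from $\Theta^m$ its tangent at $0$.

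Suppose instead that for every $m$ some $\Theta^m$-pair $(g_m,u_m)$ satisfies (6). A translation by an integer vector changes $\Theta^m$ by an affine function. We may therefore assume that $u_m(0)\in[0,1]^2$ and $g_m(0)=0$. By Lemma 4.2, a subsequence converges to a $\Theta$-pair $(g,u)$, which also satisfies (6).

*Step 2: Jacobians.* Call $J\in L^\infty(\mathbb R^2)$ a *weak Jacobian* of a continuous map $F:\mathbb R^2\to\mathbb R^2$ if
$$\int_B\varphi(F(x))J(x)\,dx=\int\varphi(v)\deg(F,B,v)\,dv\tag{7}$$
for every open disc $B$ and every $\varphi\in C_c(\mathbb R^2\setminus F(\partial B))$. We use three facts.

- For Lipschitz $F$, the function $\det DF$ is a weak Jacobian, by the area formula with degree [3, Chapter 5].
- For a bi-Lipschitz bijection it is the only one, since $\varphi\circ F$ then runs through $C_c(B)$.
- Identity (7) passes to locally uniform limits of $F$ combined with weak* limits of $J$.

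The fields $u_m$ are Lipschitz. At almost every $x$ put $Q=D^2\Theta^m(u_m(x))$. Then $D^2g_m=Q\,Du_m$, and (3) gives $-Q\le D^2g_m\le Q$. So the eigenvalues of $Du_m$ lie in $[-1,1]$.

Along a subsequence, $\operatorname{tr}Du_m$ and $\det Du_m$ converge weak* in $L^\infty$ to functions $a$ and $b$. Consequently, for each $\lambda\in\mathbb R$,
$$b+\lambda a+\lambda^2\quad\text{is a weak Jacobian of}\quad x\mapsto u(x)+\lambda x.\tag{8}$$

*Step 3: choice of a point.* Let $V$ be the Borel set of those $v$ for which
$$\operatorname{dist}(\ell_i(v),d_{k-1}\mathbb Z)\ge k\delta_k\quad\text{for }i=1,2,3\text{ and all large }k.$$
Since $\delta_k/d_{k-1}=2^{-k}$, the Borel–Cantelli lemma shows that $V$ has full measure.

Let $W$ be the open unit disc centred at $u(0)$. By (6), (7) and (8) with $\lambda=0$, the image of the measure $b\,1_{B_R}\,dx$ under $u$ equals minus Lebesgue measure on $W$. Therefore
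$$\int_{B_R\cap u^{-1}(V\cap W)}b\,dx=-\pi .$$
So $a$ and $b$ have a common Lebesgue point $x_0$ with $b(x_0)<0$ and $u(x_0)\in V$.

*Step 4: blow-up.* Choose $z_k\in2\delta_k\mathbb Z^2$ with $|z_k-u(x_0)|\le2\delta_k$. Put $p_k=\sum_i\theta'_+(\ell_i(z_k))\ell_i$ and
$$\Gamma^k(v)=\frac{\Theta(z_k+\delta_kv)-\Theta(z_k)-\delta_k\langle p_k,v\rangle}{\delta_k^3},$$
$$\hat g_k(y)=\frac{g(x_0+\delta_ky)-g(x_0)-\delta_k\langle p_k,y\rangle}{\delta_k^3},\qquad \hat u_k(y)=\frac{u(x_0+\delta_ky)-z_k}{\delta_k}.$$
Then $(\hat g_k,\hat u_k)$ is a $\Gamma^k$-pair with $\hat g_k(0)=0$ and $|\hat u_k(0)|\le2$.

We claim that $\Gamma^k\to\Gamma$. The $i$-th summand of $\Gamma^k$ is a convex function of $\ell_i(v)$ whose value and right derivative vanish at $0$. Its second derivative is the measure $I\mapsto\delta_k^{-2}\mu(\ell_i(z_k)+\delta_kI)$. On a fixed interval $[-N,N]$, the terms of $\mu$ contribute as follows.

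- Those of index less than $k$ are supported on $d_{k-1}\mathbb Z$. They contribute nothing for large $k$, because $u(x_0)\in V$.
- The $k$-th term gives $2^{-k}\sum_j\chi(j2^{-k})[j2^{-k}]$, which converges weakly to $\chi\,dr$.
- The remaining terms give mass at most $2(2N+1)\sum_{n>k}\delta_n/\delta_k$, which tends to $0$.

This proves the claim. By Lemma 4.2, a subsequence of $(\hat g_k,\hat u_k)$ converges to a $\Gamma$-pair $(\hat g,\hat u)$.

By (8), the map $\hat u_k(y)+\lambda y$ has the weak Jacobian $(b+\lambda a+\lambda^2)(x_0+\delta_ky)$. These functions are uniformly bounded and converge in $L^1_{\rm loc}$ to the constant $b(x_0)+\lambda a(x_0)+\lambda^2$. For $\lambda>\operatorname{Lip}(\hat u)$, the map $\hat u(y)+\lambda y$ is a bi-Lipschitz bijection, so this constant is its Jacobian a.e. Using two such values of $\lambda$, we obtain $\operatorname{tr}D\hat u=a(x_0)$ and $\det D\hat u=b(x_0)<0$ a.e. This contradicts Lemma 4.6. $\square$

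**Lemma 4.8.** *There is a kernel $\zeta$ on $\mathbb R^2$ with Lipschitz gradient such that*
$$\zeta^*(0)=0,\qquad\nabla\zeta^*(0)=0,\qquad|\nabla\zeta^*(p)-\nabla\zeta^*(q)|\le\omega(|p-q|),$$
*and every function in $\bigcup_{t>0}\mathcal S(\zeta_t)$ is elementary.*

*Proof.* Let $\eta^j$ be the kernel of Lemma 4.7 for $R_j=j2^j$, and let $L_j$ be a Lipschitz constant of $\nabla(\eta^j)^*$. By (2), we can choose $s_j\in(0,j^{-2})$ such that $L_jr\le\omega(r)$ for $r\le s_j$. Put
$$K_j(p)=s_j^2(\eta^j)^*(p/s_j),\qquad Z(p)=\tfrac12|p|^2+\sum_{j\ge1}2^{-j}K_j(p).$$
The maps $\nabla(\eta^j)^*(p)-A^{-1}p$ are bounded uniformly in $j$. Hence, with $r=|p-q|$ and constants independent of $j$,
$$|\nabla K_j(p)-\nabla K_j(q)|\le\min\{L_jr,\ C_1(r+s_j)\}\le C_2\,\omega(r).$$
Since $K_j$ and $\nabla K_j$ vanish at $0$, the series converges in $C^1_{\rm loc}$. The function $Z$ is strongly convex, so $Z^*$ is a kernel with Lipschitz gradient. Put $\zeta=(Z/(1+C_2))^*$. By scaling, it remains to prove that every $g\in\mathcal S(Z^*)$ is elementary.

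The gradient of $g$ is Lipschitz. By Lemma 4.5, it suffices to exclude a point $x_0$ at which $\nabla g$ has a derivative $S$ with $\det S<0$. Suppose that there is such a point.

The function $Z-2^{-j}K_j$ is convex, and $(2^{-j}K_j)^*(x)=2^{-j}s_j^2\eta^j(2^jx/s_j)$. Lemma 4.3 with $T$ the identity, followed by scaling, gives
$$g_j(y):=2^js_j^{-2}g(x_0+2^{-j}s_jy)\in\mathcal S(\eta^j).$$
Let $u_j$ be the field of $g_j$. Since $js_j\to0$, we have, uniformly for $|e|=1$,
$$\nabla g_j(R_je)-\nabla g_j(0)=\frac{\nabla g(x_0+js_je)-\nabla g(x_0)}{s_j}=jSe+o(j).$$
Also $|\nabla g_j-Au_j|\le C$. Hence
$$u_j(R_je)-u_j(0)=jA^{-1}Se+o(j).$$
As $\det(A^{-1}S)<0$, the field $u_j$ satisfies (6) with $R=R_j$ for large $j$. This contradicts the choice of $\eta^j$. $\square$

**Proof of Theorems 3.1 and 3.2.** Let $(T_i)_{i\ge1}$ be dense in the unit ball of the space of linear operators from $\mathbb R^2$ to $E$. With $\zeta$ from Lemma 4.8, put
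$$P(p)=\sum_{i\ge1}2^{-i}\zeta^*(T_i^*p).$$
Then $P$ is convex and nonnegative, and $P'$ has modulus of continuity $\omega$. By Proposition 1.2, each $\gamma^\varepsilon$ is a kernel. For $p\in\partial\gamma(u)$ we have
$$\gamma(u)-\varepsilon P(p)\le\gamma^\varepsilon(u)\le\gamma(u).$$
So $\gamma^\varepsilon\to\gamma$ in $\mathcal K(E)$. It now suffices to find a $G_\delta$ set of rigid kernels that contains every $\gamma^\varepsilon$.

Let $d$ be a metric for locally uniform convergence on $C(\mathbb R^2)$, and let $\mathcal E\subset C(\mathbb R^2)$ be the set of elementary functions. This set is closed. Indeed, a planar function $G$ is cylindrical exactly when $G(y+re)=G(y)+cr$ identically, for some unit vector $e$ and some $c$, and this condition passes to limits.

For $i,N\ge1$, let $\mathcal U_{i,N}$ be the interior of the set of kernels $\gamma$ with the following two properties.

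(a) For some $s\in(0,1)$,
$$\sup_{\|u\|\le N,\ |h|\le1}\big(\gamma(u+sT_ih)+\gamma(u-sT_ih)-2\gamma(u)\big)<s/N.$$

(b) Every $\gamma$-pair with $g(0)=0$ and $\|u(0)\|\le N$ satisfies $d(g\circ T_i,\mathcal E)\le1/N$.

*Every $\gamma^\varepsilon$ belongs to $\mathcal U_{i,N}$.* Lemma 4.3 applies to $\gamma^\varepsilon$, $T_i$ and $\zeta_c$, where $c=\varepsilon2^{-i}$. Since $\nabla\zeta_c$ is Lipschitz, (4) shows that the supremum in (a) is $O(s^2)$. Thus $\gamma^\varepsilon$ satisfies (a), which is an open condition.

Suppose that (b) fails for kernels $\gamma^k\to\gamma^\varepsilon$, as witnessed by pairs $(g_k,u_k)$. By Lemma 4.2, we may assume that $g_k\circ T_i\to G$ locally uniformly. Then $d(G,\mathcal E)\ge1/N$.

Fix $y\in\mathbb R^2$. The vectors $u_k(T_iy)$ are bounded. So are the vectors $v_k$ assigned to them by Lemma 4.3 for $\gamma^\varepsilon$. Since $\gamma^k-\gamma^\varepsilon\to0$ uniformly on bounded sets, (3) and (4) show that any cluster point $v$ of $(v_k)$ satisfies
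$$\zeta_c(v)-\zeta_c(v-h)\le G(y+h)-G(y)\le\zeta_c(v+h)-\zeta_c(v),\qquad h\in\mathbb R^2.$$
Thus $G\in\mathcal S(\zeta_c)\subset\mathcal E$, a contradiction.

*Every $\gamma\in\bigcap_{i,N}\mathcal U_{i,N}$ is rigid.* By (a), the directional derivative of $\gamma$ at any point is odd on a dense subset of the unit ball. Hence $\gamma$ is Gâteaux differentiable.

Let $g\in\mathcal S(\gamma)$ and $x\in E$. Applying (b) to $g(x+\cdot)-g(x)$ for all large $N$, we find that $g(x+T_i\,\cdot)\in\mathcal E$ for every $i$. By density, $g(x+T\,\cdot)\in\mathcal E$ whenever $\|T\|\le1$. By scaling, the same holds for $g\in\mathcal S(\gamma_s)$, $s>0$.

Now let $f\in\mathcal{WC}(\gamma)$, $0<s\le\frac12$ and $g=f\boxplus\gamma_s$. By Lemma 4.1, $g\in\mathcal S(\gamma_s)$ and $g'=\gamma_s'\circ u$ with $u$ continuous. The map $\gamma_s'$ is locally bounded and norm-to-weak* continuous, so the function $\Phi$ of Lemma 4.4 is continuous.

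Suppose that $\Phi(x,y)=0$, and let $e\in E$. Choose $T$ with $\|T\|\le1$ whose range contains $y-x$ and $e$. Lemma 4.4, applied to $g(x+T\,\cdot)$, gives $\langle g'(x)-g'(y),e\rangle=0$. So $g$ satisfies (5), and $g$ is elementary.

If $f\boxplus\gamma_s$ is convex or cylindrical for some $s\le\frac12$, then so is $f=(f\boxplus\gamma_s)\boxminus\gamma_s$. Otherwise all these functions are concave, and their pointwise limit $f$ satisfies the concavity inequality. Being proper, $f$ is then finite and concave. Scaling treats the classes $\mathcal{WC}(\gamma_t)$. $\square$

**Proof of Theorem 3.3.** (i) Take $\gamma=(\beta^*+\varepsilon'P)^*$ with $\varepsilon'\le\varepsilon$ small. Then $\gamma'$ is the inverse of $p\mapsto p+\varepsilon'P'(p)$. The two bounds follow from the monotonicity and the modulus of continuity of $P'$.

(ii) By [9], it suffices to treat a function $g$ with Lipschitz derivative. For some $c>0$ and all $p\in\partial\gamma_t(u)$,
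$$\gamma_t(u+h)-\gamma_t(u)-\langle p,h\rangle\ge c\|h\|^2/t.$$
Choose $u(x)$ with $g'(x)\in\partial\gamma_t(u(x))$. For small $t$, $(g,u)$ is a $\gamma_t$-pair, and Lemma 4.1(i) applies.

(iii) The map $\nabla\gamma$ is a homeomorphism of $\mathbb R^n$. By Sard's theorem, $D^2\gamma(u_0)$ is positive definite at some point $u_0$. Hence there is $c>0$ such that, for $u$ near $u_0$ and all $h$,
$$\gamma(u+h)-\gamma(u)-\langle\nabla\gamma(u),h\rangle\ge c\min\{|h|^2,|h|\}.$$
Let $\varphi$ be a nonzero smooth function with compact support. For small $\varepsilon>0$, the function $g=\langle\nabla\gamma(u_0),\cdot\rangle+\varepsilon\varphi$ satisfies (3) with $u=(\nabla\gamma)^{-1}\circ\nabla g$. So $g\in\mathcal{WC}(\gamma)$. But $g$ is neither convex nor concave on any line through a point where $\varphi\ne0$. $\square$

**Proof of Corollary 3.4.** Let $\sigma$ be the supremum, which we may assume finite. There is a unit vector $e$ such that $f$ is convex or concave on $\mathbb Re$. In the first case, $2f(0)\le f(e)+f(-e)$ gives $\sigma\ge\frac12$. In the second, $f(0)+f(2e)\le2f(e)$ gives $\sigma\ge\frac14$. $\square$

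**Proof of Corollary 3.5.** Along any $C^1$ curve $\xi$,
$$\frac d{d\tau}w(\xi(\tau),\tau)=\langle\nabla_xw,\dot\xi\rangle-H(\nabla_xw)\le\gamma(\dot\xi),$$
with equality when $\dot\xi=\nabla H(\nabla_xw)$. Peano's theorem gives a maximal solution of this equation through any point $(x,t)$. Comparison with its chords shows that it minimizes $\int\gamma(\dot\xi)\,d\tau$ between any two of its points. By strict convexity it has constant velocity $v$, so it is defined on all of $(0,t_0)$.

For $0<s<\min\{t,t_0-t\}$, the same inequality along segments gives
$$w(x+h,t)\le w(x-sv,t-s)+\gamma_s(sv+h)=w(x,t)-\gamma_s(sv)+\gamma_s(sv+h),$$
$$w(x,t)+\gamma_s(sv)=w(x+sv,t+s)\le w(x+h,t)+\gamma_s(sv-h).$$
Thus $w(\cdot,t)\in\mathcal S(\gamma_s)\subset\mathcal{WC}(\gamma_s)$, and $w(\cdot,t)$ is elementary.

By compactness of the set of directions, a locally uniform limit of these functions is convex or concave on some line through each point. If the limit has compact support, it therefore vanishes. $\square$

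**Verification of Example 3.6.** Both $(\gamma,x\mapsto x)$ and $(\gamma_-,x\mapsto-x)$ are $\gamma$-pairs. Put $\psi(r)=\int_0^r\bar\gamma'_+(\sin s)\,ds$. Since $\bar\gamma'_+$ is strictly increasing and $\sin$ is $1$-Lipschitz, $\psi$ is neither convex nor concave, and $(\psi,\sin)$ satisfies (3) for $\bar\gamma$. Let $u(x)$ minimize $\gamma$ on the hyperplane $\langle q,\cdot\rangle=\sin\langle q,x\rangle$. Then $(\psi\circ q,u)$ is a $\gamma$-pair, and Lemma 4.1(i) applies. $\square$
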